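# On Planning while Learning with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents must reach a goal in a deterministic environment that follows one of an explicitly listed set of behaviors. Each agent has its own independent copy of a finite noisy sensor. We determine, for every such sensor, whether highly reliable plans can be designed.

Call a sensor *tame* if each connected class of confusable inputs has a reading that all its members can produce. For tame sensors and any number of agents, deciding whether the failure probability can be made arbitrarily small is PSPACE-complete. Moreover, every plan of polynomial horizon whose failure probability is below an explicit threshold can be replaced by a polynomial-size, efficiently verifiable table, with a weaker reliability guarantee. For every other sensor, two agents suffice to make the first problem undecidable and to rule out such short certificates.

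Decidability for tame sensors extends to publicly observed random events and to parity goals. It requires no hierarchy among the agents' information.

## 1. Introduction

Imagine that you and a partner are trapped in different parts of a mine. You both hold the same short list of possible maps, and you agreed on a plan in advance. Opening a gate in your tunnel may flood hers. Each of you carries an unreliable pressure gauge. Can a plan get both of you out almost certainly? If so, can it be written down and checked?

Safra and Tennenholtz (1994) studied this situation with perfect gauges, and called it *Planning while Learning*. They observed that a plan produces just one run in each possible behavior of the environment. With polynomially many behaviors, a plan of polynomial depth is therefore a short table, which can be verified efficiently. They called this property *off-line tractability*.

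Noise breaks that argument, since one behavior now produces exponentially many histories. In a team it can do further damage. Consider a gauge that shows L when the pressure is low, H when it is high, and either letter when it is medium. Suppose that low and high pressure call for different actions, and there is time for only one reading. You must then obey the gauge. Under medium pressure your action is a coin toss, and your partner has something new to learn. She learns it through her own gauge, and so produces new uncertainty for you. We show that this exchange can be forced to continue forever.

Now suppose that the gauge sometimes shows a blank, whatever the pressure. A very reliable plan must survive any few blanks. It can depend on a fact only after that fact has been measured many times, and by then the noise has averaged out. We show that in this case the agents never need to create new uncertainty for one another.

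Our main result is that every finite sensor behaves like one of these two gauges. Section 2 defines the model, and Section 3 states the classification. Section 4 proves off-line tractability for tame sensors, and Section 5 proves the negative results for all other sensors. Section 6 proves decidability for tame sensors in a more general model. Section 7 discusses earlier work.

## 2. The Basic Framework

Consider three kinds of instruments. A medical test may return any result with some small probability. A radio link delivers the correct message or loses it. A range finder is always accurate to within one unit. They represent the three classes in the following definition.

**Definition 2.1:** A *sensor* $W$ consists of a finite set of *inputs*, a finite set of *readings*, and rational probabilities $W(y\mid r)$ of reading $y$ on input $r$. Inputs with the same distribution are identified. Let
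$$N(y)=\{r: W(y\mid r)>0\}.$$
Join two inputs by an edge if some $N(y)$ contains both. The connected components of this graph are the *components* of $W$. A reading $y$ is a *blank* for a component $K$ if $N(y)=K$.

The sensor is *tame* if every component has a blank, and *wild* otherwise. It is *homogeneous* if every nonempty $N(y)$ is a component.

The medical test is homogeneous, and hence tame. The radio link is tame but not homogeneous. The range finder, which shows each of $r-1,r,r+1$ with positive probability, is wild on four or more consecutive distances.

We write $\delta$ for the least positive value of $W(y\mid r)$. We also fix a rational $\rho\in(0,1)$ such that
$$\sum_y\sqrt{W(y\mid r)\,W(y\mid r')}\le\rho\qquad\text{for all } r\ne r'.$$

**Definition 2.2:** A *system over $W$* has $k$ agents, a finite set of states $X$, a finite set of actions $A$, and a transition function $\Gamma:X\times A^k\to X$. It has a list $\Theta$ of $s\ge2$ *behaviors*, each specifying an initial state, and a *goal* $G\subseteq X$ that is never left once entered. For each agent $i$, a state $x$ determines an *exact observation* $o_i(x)$ and a sensor input $r_i(x)$.

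At step $t=0,1,\dots$, agent $i$ receives $o_i(x_t)$ and a reading drawn from $W(\cdot\mid r_i(x_t))$. Given the state, these draws are independent of each other and of the past. The agents then choose a joint action $a_t$, and $x_{t+1}=\Gamma(x_t,a_t)$.

A reading reveals the component of its input. We therefore assume, without loss of generality, that $o_i(x)$ determines the component of $r_i(x)$.

The state may record which transition function is in force, and which private goals the agents hold or have achieved. Thus the static, dynamic and multi-agent models of Safra and Tennenholtz are special cases, with a constant sensor input. The state may also record recent actions, which allows noisy communication between agents.

**Definition 2.3:** A *plan* gives each agent a function from its own history of observations and readings to actions. Its *failure probability* is the probability of never reaching $G$, averaged over the behaviors. For a plan with *horizon* $H$, failure means $x_H\notin G$. A system is *reliably solvable* if it has plans of arbitrarily small failure probability.

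Random choices by the agents, even shared ones, do not help: they can be fixed without increasing the failure probability.

## 3. A Computational Study

### 3.1 Basic Representations

In a *moderate* system, all states are listed and all functions are given by tables. In a *quasi-moderate* system, states, actions and exact observations are bit strings, and the functions and the goal are given by Boolean circuits. In both cases the behaviors are listed explicitly, and the number of agents is part of the input. Horizons are written in unary.

### 3.2 Basic Computational Categories

For plans of unrestricted length, we ask whether reliable solvability is decidable. For plans with a given horizon, we ask whether a sufficiently reliable plan can be traded for one that is short and checkable.

**Definition 3.1:** A sensor $W$ is *off-line tractable* if there are a polynomial $p$ and a polynomial-time verifier as follows. The verifier receives a quasi-moderate system over $W$, positive integers $H$ and $m$ in unary, and a certificate.

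1. If it accepts, the certificate describes a plan with horizon $H$ and failure probability at most $2^{-m}$.
2. If some plan with horizon $H$ has failure probability at most $2^{-p(k+s+m)}$, then it accepts some certificate of polynomial size.

The reliability demanded in the second condition depends on neither the horizon nor the number of states.

### 3.3 Basic Results

**Theorem 3.1:** *Let $W$ be any sensor.*

1. *If $W$ is tame, then it is off-line tractable, and reliable solvability of quasi-moderate systems over $W$ is PSPACE-complete.*
2. *If $W$ is wild, then it is not off-line tractable, and reliable solvability over $W$ is undecidable. Both statements hold already for moderate systems with two agents and a number of behaviors that depends only on $W$.*

No complexity assumption is needed. The theorem follows from Theorems 4.5, 5.2 and 6.4. For homogeneous sensors, Theorem 4.5 also gives a much milder reliability threshold.

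## 4. Off-Line Tractability

Our certificates contain at most one run per behavior, as in the noiseless case. We first show how agents with noisy sensors can follow such a certificate. We then extract one from an arbitrary reliable plan.

A *table* with horizon $H$ has one *row* for each behavior in a nonempty set $\Theta'\subseteq\Theta$. Row $\theta$ is a sequence of $H$ joint actions that leads from the initial state of $\theta$ into $G$. Let $x_t(\theta)$ denote its states.

Define $d_i^t(\theta,\theta')=\infty$ if the exact observations of agent $i$ differ in the two rows at some step up to and including $t$. Otherwise, let
$$d_i^t(\theta,\theta')=\bigl|\{u\le t: r_i(x_u(\theta))\ne r_i(x_u(\theta'))\}\bigr|.$$
This distance satisfies the triangle inequality and is nondecreasing in $t$. The table has *margin* $n\ge1$ if $d_i^t(\theta,\theta')\ge n$ whenever the two rows give agent $i$ different actions at step $t$. A table and its margin can be checked in polynomial time.

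**Lemma 4.1:** *A table with margin $n$ defines a plan, executable in polynomial time, that fails with probability at most $ks\rho^n$ under each behavior that has a row.*

**Proof:** At each step, an agent considers the rows that agree with its exact observations so far. It selects one that maximizes the likelihood of its readings, and takes that row's action. If there is no such row, it acts arbitrarily.

Let $\theta\in\Theta'$ be the actual behavior, and draw readings along row $\theta$. The real run follows this row until some agent deviates from it. If agent $i$ does so first, at step $t$, then some row $\theta'$ with $n\le d_i^t(\theta,\theta')<\infty$ is at least as likely as $\theta$.

Fix $i$ and $\theta'$. Let $r_u,r'_u$ be the agent's inputs in the two rows, let $y_u$ be its readings, and let $c_t$ count the steps $u\le t$ with $r_u\ne r'_u$. By the choice of $\rho$,
$$\rho^{-c_t}\prod_{u\le t}\sqrt{\frac{W(y_u\mid r'_u)}{W(y_u\mid r_u)}}$$
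is a nonnegative supermartingale that starts at 1. A deviation to $\theta'$ requires it to reach $\rho^{-n}$. By the maximal inequality, this has probability at most $\rho^n$. Sum over $i$ and $\theta'$. ∎

To obtain a table from a plan, we run the plan on all behaviors at once, with artificial readings. We call this a *rehearsal*. Each agent has a partition of the surviving behaviors into *blocks*, initially the single block $\Theta$. At step $t$, once the states $x_t(\theta)$ are known, a rule may discard behaviors and split blocks. Afterwards the following must hold for every agent $i$:

- The observation $o_i(x_t(\theta))$ is constant on each block.
- Behaviors in different blocks satisfy $d_i^t\ge n$.

The rule then chooses a distribution $\mu_B$ for each block $B$ of each agent. One reading is drawn from each $\mu_B$, independently, and is given to that agent in all runs $\theta\in B$. The plan chooses the actions, and the runs advance. For this draw we charge each $\theta\in B$ the *cost*
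$$\max_{y:\,\mu_B(y)>0}\ \frac{\mu_B(y)}{W(y\mid r_i(x_t(\theta)))}.$$

**Lemma 4.2:** *Suppose that, in every outcome of a rehearsal, the product of the costs charged to any one behavior is at most $\Lambda$. If the plan has horizon $H$ and failure probability less than $1/(s\Lambda)$, then in some outcome all surviving runs reach $G$. These runs satisfy the condition for margin $n$.*

**Proof:** Blocks never merge. Hence an agent has the same history, and takes the same action, in all behaviors of one block. This gives the margin.

Fix $\theta$. Let $F_t$ be the true conditional probability of failure under $\theta$, given the history that the rehearsal has produced for $\theta$ before step $t$. Let $\Lambda_t$ be the product of the costs charged to $\theta$ before that step.

At each step, the joint distribution of the $k$ artificial readings is pointwise at most the true distribution times the product of their costs. Therefore $F_t/\Lambda_t$, set to zero once $\theta$ is discarded, is a nonnegative supermartingale. If $\theta$ survives and misses $G$, its final value is at least $1/\Lambda$. This has probability at most $\Lambda F_0$. The sum of these bounds over all $\theta$ is less than 1. ∎

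It remains to find rules whose cost does not grow with the horizon.

**Lemma 4.3:** *For a tame sensor there is a rule that discards nothing and has $\Lambda\le\delta^{-kns}$.*

**Proof:** Let the blocks of agent $i$ at step $t$ be the connected components of the graph on $\Theta$ whose edges are the pairs with $d_i^t<n$. These blocks only split as $t$ grows, and they satisfy both requirements.

If all behaviors of a block have the same input $r$, draw from $W(\cdot\mid r)$, at cost 1. Otherwise, give the agent a blank, at cost at most $1/\delta$. A blank exists because the inputs in a block lie in one component.

We bound the number of steps at which agent $i$ is given a blank by this second clause. Let $\Phi_t$ be the weight of a minimum spanning tree on $\Theta$ under the weights $\min(d_i^t,n)$, with $\Phi_{-1}=0$. This quantity is nondecreasing and at most $n(s-1)$.

Suppose some block has unequal inputs at step $t$. A minimum spanning tree at step $t$ connects that block by edges of weight less than $n$. One of these edges joins behaviors with unequal inputs, so it was lighter by one at step $t-1$. No edge was heavier. Hence $\Phi_{t-1}\le\Phi_t-1$, and there are fewer than $ns$ such steps for each agent. ∎

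For homogeneous sensors, the factor $s$ in the exponent can be made polylogarithmic by giving up a small fraction of the behaviors. Logarithms are to base 2.

**Lemma 4.4:** *For a homogeneous sensor and $0<\eta\le1/2$, there is a rule that discards at most $\eta s/2$ behaviors and has*
$$\ln\Lambda=O\!\left(\frac{nk^2\log^3 s}{\eta\delta}\right).$$

**Proof:** Put $\gamma=\eta/(2k\log s)$, and let $J$ be the least integer with $(1+\gamma)^J>s$. Then $J=O(k\log^2s/\eta)$.

At each step, first split the blocks by exact observations. Then repeat the following while a block of some agent $i$ contains two behaviors at $d_i^t$-distance more than $2Jn$.

The balls of radius $Jn$ around these two behaviors, taken inside the block, are disjoint. Choose the center of one that contains at most half of the block, and let $B_j$ be the ball of radius $jn$ around it. By the choice of $J$, some $j<J$ satisfies $|B_{j+1}|\le(1+\gamma)|B_j|$. Make $B_j$ a separate block, and discard $B_{j+1}\setminus B_j$ from the whole rehearsal. The new block is at distance more than $n$ from what remains of the old one.

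A behavior lies in a chosen $B_j$ at most $\log s$ times per agent, since its block is at least halved each time. The total number discarded is thus at most $\gamma ks\log s=\eta s/2$. When the repetition ends, every block has diameter at most $2Jn$.

Let $\mu_B$ be the average of the true reading distributions over $B$. By homogeneity, these distributions have the same support. If a fraction $f$ of $B$ has an input different from that of $\theta$, the cost to $\theta$ is at most $1+f/\delta\le e^{f/\delta}$.

Fix $\theta$ and an agent. List the other behaviors as $\theta_1,\dots,\theta_{s-1}$, with those that stay longest in the block of $\theta$ first. Whenever $\theta_j$ is in this block, the block has at least $j+1$ members. By the diameter bound, the inputs of $\theta_j$ and $\theta$ differ at no more than $2Jn$ such steps. Consequently the fractions $f$, summed over all steps, total at most
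$$2Jn\sum_{j=1}^{s-1}\frac1{j+1}\le 2Jn\ln s.$$
Summing over the agents gives $\ln\Lambda\le 2Jnk\ln s/\delta$. ∎

Choose $n=O(\log(ks/\eta))$ so that $ks\rho^n\le\eta/2$. The four lemmas now give the following.

**Theorem 4.5:** *For every tame sensor $W$ there is a constant $C$ with the following properties. Let $0<\eta\le1/2$, and suppose that a system over $W$ has a plan with horizon $H$ and failure probability $\varepsilon$.*

1. *If $\varepsilon\le(\eta/ks)^{Cks}$, then there is a table with horizon $H$ and all $s$ rows whose plan fails with probability at most $\eta$ under every behavior.*
2. *If $W$ is homogeneous and $\varepsilon\le\exp(-Ck^2\eta^{-1}\log^4(ks/\eta))$, then there is a table with horizon $H$ whose plan has failure probability at most $\eta$, averaged over the behaviors.*

*In a quasi-moderate system, either guarantee can be verified from the table in polynomial time. In particular, $W$ is off-line tractable.*

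Thus, for a fixed team with a homogeneous sensor, a quasi-polynomially small failure probability suffices for a short plan that is certified to succeed 99% of the time.

Homogeneity is necessary for obtaining tables of large margin in this way. Any other sensor has inputs $r,r'$ in one component and a reading $y$ that is possible for $r$ but not for $r'$. Let a single agent take $s$ steps. Its input at the $j$th step is $r'$ if $\theta=j$, and $r$ otherwise. At each step it may bet. It succeeds if it bets at least $\delta s/2$ times, but not at step $\theta$.

Betting exactly on the reading $y$ fails with probability $e^{-\Omega(s)}$. However, all distances are at most 2. A table with margin 3 therefore has the same actions in every row, and must omit at least $\delta s/2$ behaviors.

## 5. Intractability of Wild Sensors

We show that every wild sensor lets a deterministic environment force two agents to supply it with fresh bits indefinitely. The environment can then run the following kind of game.

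A *referee* is a deterministic finite automaton that plays rounds with two players. In each round, each player receives a private bit and answers with a move. The referee reads both bits and both moves. It may then halt, accepting or rejecting. We require that the time of halting depend on the bits alone.

A *strategy* maps a player's own sequence of bits to a move. A pair of strategies is *safe for $T$ rounds* if no sequences of bits lead to rejection within $T$ rounds.

**Lemma 5.1:** *For every wild sensor $W$ there are constants $M$ and $s$, and a polynomial-time map from referees to moderate two-agent systems over $W$ with $s$ behaviors, such that:*

1. *If a pair of strategies is never rejected, then some plan simulates the game at $M$ steps per round and reaches the goal when the referee halts. In each round, each player's bit is 1 with conditional probability at least $\delta$, given the earlier rounds.*
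2. *If no pair is safe for $T$ rounds, then every plan has failure probability at least $\delta^{2MT}/s$.*

**Proof:** Let $K$ be a component with no blank. The inclusion-maximal sets $N(y)$ inside $K$ cover $K$, and there are at least two of them. Since $K$ is connected, two of them intersect. Fix readings $y_0,y_1$ for which $N(y_0)$ and $N(y_1)$ are distinct and maximal, and contain a common input $r_*$.

Choose $g$ with $2^g\ge(2g+2)|K|$, and put $M=2g+2$. A *key* is a string $\kappa\in\{0,1\}^g$. Fix a map $\kappa\mapsto(\ell(\kappa),r(\kappa))$ from the keys onto $\{1,\dots,M\}\times K$.

For a word $w\in\{0,1\}^M$, form the $g+1$ bits $w_1\oplus w_2,\dots,w_{M-1}\oplus w_M$. Call the first $g$ of them $\mathrm{key}(w)$, and the last one $\mathrm{coin}(w)$. Every key and coin can be obtained even if one coordinate of $w$ is prescribed.

*The system.* The environment holds a key for each agent. A behavior is a pair of initial keys, so $s=4^g$. Exact observations are constant. A round has $M$ steps. An agent with key $\kappa$ has input $r(\kappa)$ at step $\ell(\kappa)$ of the round, and input $r_*$ at all other steps.

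An action consists of a claimed reading $y'$ and a move. If the agent's input is not in $N(y')$, the claim is *refused* and the system enters a permanent trap. Otherwise the environment records the bit 1 if $N(y')=N(y_1)$, and 0 if not.

At the end of the round it has recorded words $w^1,w^2$. It gives the referee the bits $\mathrm{coin}(w^i)$ and the agents' last moves. Acceptance leads to the goal, and rejection to the trap. If the referee continues, the next key of agent $i$ is $\mathrm{key}(w^{3-i})$. The system has a constant times as many states as the referee.

*Part 1.* The agents claim their true readings, compute their own coins, and follow the given strategies. No claim is refused. At least one of the last two steps of a round has input $r_*$, and that step records each bit value with probability at least $\delta$. Hence each coin is 1 with conditional probability at least $\delta$.

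*Part 2.* Suppose that a plan has failure probability less than $\delta^{2MT}/s$. If it has a finite horizon, extend it arbitrarily.

A *script* of length $t$ consists of a behavior and words $w^i_u$, for $i=1,2$ and $1\le u\le t$, subject to two conditions. Here keys are computed from the behavior and the words as above.

- If agent $i$ has key $\kappa$ in round $u$, and $b$ is coordinate $\ell(\kappa)$ of $w^i_u$, then $r(\kappa)\in N(y_b)$.
- On the coins of these words, the referee does not halt before round $t$.

The *readings of the script* are obtained by replacing each bit $b$ of its words by $y_b$.

We claim the following for every script of length $t\le T$. Under its behavior, its readings occur with probability at least $\delta^{2Mt}$. When they occur, no claim is refused, and the recorded words are those of the script.

We use induction on $t$. The first $t-1$ rounds go as scripted, so the environment starts round $t$ with the scripted keys. Until a claim is refused, each scripted reading in this round has probability at least $\delta$. A refusal would thus contradict the bound on the failure probability. This proves the first two assertions for all scripts of length $t$.

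Now let $b$ be coordinate $\ell$ of $w^i_t$, and let $y'$ be the claim of agent $i$ at that step. Take any $r\in N(y_b)$. We alter the script so that the key of agent $i$ in round $t$ maps to $(\ell,r)$. If $t=1$, change its initial key. If $t>1$, replace $w^{3-i}_{t-1}$ by a word with the required key, the same coin, and the same bit at the one coordinate constrained by the first condition.

The result is again a script, and agent $i$ has the same readings in it. It therefore makes the same claim $y'$, which is not refused. Hence $r\in N(y')$. We have shown that $N(y_b)\subseteq N(y')$, and maximality gives equality. So the recorded bit is $b$, which completes the induction.

Finally, fix a key $\kappa_*$ with $r(\kappa_*)=r_*$, and words $v_0,v_1$ with key $\kappa_*$ and coins 0 and 1. On bits $c_1,\dots,c_t$, let player $i$ make the last move that agent $i$ makes on the readings of $v_{c_1}\cdots v_{c_t}$. With the behavior $(\kappa_*,\kappa_*)$, any two sequences of these words form a script up to the halting time. A rejection within $T$ rounds would therefore give failure probability at least $\delta^{2MT}/s$. So this pair of strategies is safe for $T$ rounds. ∎

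We use two standard facts about finite sets of tiles with horizontal and vertical matching rules. It is undecidable whether such a set tiles the plane or, equivalently, the quadrant (Berger, 1966). Given $n$ in unary, it is NEXP-complete to decide whether it tiles the $2^n\times2^n$ square with a prescribed corner tile (see Papadimitriou, 1994; Bernstein, Givan, Immerman, & Zilberstein, 2002).

**Theorem 5.2:** *For every wild sensor $W$, reliable solvability is undecidable and $W$ is not off-line tractable. Both hold for moderate two-agent systems with a fixed number of behaviors.*

**Proof:** For the first statement, consider the following referee. If a player receives its first 1 in round $a$ and its second in round $a+b$, its move in round $a+b$ is taken as a tile for the cell $(a,b)$. The referee halts once both players have received two 1s.

The referee compares the times of the second player's two 1s with those of the first player. If the delays are $(0,0)$, the cells coincide and the tiles must be equal. If they are $(1,1)$, the tiles must match horizontally. If they are $(0,1)$, the tiles must match vertically. In all other cases it accepts. A finite automaton can perform these checks.

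If the quadrant can be tiled, players who follow one tiling are never rejected. By part 1 of Lemma 5.1, the referee halts almost surely, so some plan has failure probability zero. Otherwise, by compactness, some $n\times n$ square cannot be tiled. A pair of strategies that is safe for $2n$ rounds would tile it. By part 2, the system is not reliably solvable.

For the second statement, let the referee play exactly $2n$ rounds. Each player's bits spell two $n$-bit coordinates, least significant bit first, and its last move is a tile. The referee detects equal cells, adjacent cells and the corner, and checks the corresponding constraints. This needs polynomially many states.

Put $H=2nM$. If the square can be tiled, a plan with horizon $H$ has failure probability zero. Otherwise every plan has failure probability at least $\delta^{2H}/s$. Choose $m=O(H)$ with $2^{-m}<\delta^{2H}/s$. A verifier as in Definition 3.1 would then give NEXP $\subseteq$ NP, contradicting the nondeterministic time hierarchy theorem. ∎

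## 6. Extending the Framework

It remains to decide reliable solvability for tame sensors. We do so in a richer model.

### 6.1 Public Events and Ongoing Goals

**Definition 6.1:** An *extended system* also has a finite set $Z$ of *events*. After joint action $a$ in state $x$, an event $z$ is drawn with rational probability $P(z\mid x,a)$ and announced to all agents. The next state is $\Gamma(x,a,z)$. Each state has a nonnegative integer *priority*, and a run succeeds if the largest priority occurring infinitely often is even. Each agent may have a different sensor, given as a table in the input.

In a quasi-moderate extended system, $P$ and the priorities are also given by circuits. The basic model is the case $|Z|=1$, with priority 2 on $G$ and priority 1 elsewhere. Throughout this section all sensors are tame, and $\delta$ is the least positive probability in any of them.

A *position* $c$ consists of a nonempty set $S\subseteq\Theta$, a state $x_\theta$ for each $\theta\in S$, and a partition $\Pi_i$ of $S$ for each agent. We require $o_i(x_\theta)$ to be constant on each block of $\Pi_i$.

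In the planning problem of $c$, the system starts at $x_\theta$ for some $\theta\in S$, and each agent is told which of its blocks contains $\theta$. Let $e(c)$ be the infimum, over plans, of the sum of the failure probabilities over $\theta\in S$. Call $c$ *winning* if $e(c)=0$. The system is reliably solvable exactly when its initial position, partitioned by exact observations, is winning.

A *refinement* of $c$ is obtained by dropping behaviors and splitting blocks. Every refinement of a winning position is winning. The *level* of $c$ is $(S,\Pi_1,\dots,\Pi_k)$, and its *weight* is $\sum_i\sum_{B\in\Pi_i}|B|^2$. A proper refinement has smaller weight.

A *move* $\alpha$ at $c$ assigns an action to each block of each agent. It has one *successor* for each event $z$ that is possible under some $\theta\in S$. To form it, keep the behaviors under which $z$ is possible, update their states, and split the blocks by the new exact observations. A successor has either the same level or a smaller weight. In the latter case we call it an *exit*.

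The pair $(c,\alpha)$ is *informative* if two behaviors of $S$ give different event distributions, or if two behaviors in one block of some agent give that agent different inputs at $c$. The pair is *useful* if it is informative or has an exit.

Let $\lambda$ be the least positive event probability. Since there are finitely many positions, we can fix $e_0\in(0,1]$ with $e(c)\ge e_0$ for all non-winning $c$.

### 6.2 Deciding Reliable Solvability

Tameness is used only in the first lemma.

**Lemma 6.1:** *Every winning position has a move all of whose successors are winning.*

**Proof:** Fix one blank for each component. Given a plan for $c$, let $\alpha$ be the move it makes when every agent first reads its blank. Suppose that $\alpha$ has a non-winning successor $c'$, under event $z$.

Under each behavior of $c'$, the blanks and $z$ occur with probability at least $\delta^k\lambda$. The continuation is a plan for $c'$, because an agent's block in $c'$ determines its earlier block and observations. The summed failure probability is therefore at least $\delta^k\lambda e_0$. If every move had a non-winning successor, this bound would apply to every plan. ∎

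We compute the winning positions level by level, in order of increasing weight. For a given level, let $V$ initially contain those positions whose proper refinements are all winning. A move at a position of $V$ is *allowed* if each of its successors is in $V$ or is a winning exit.

A position is *quiet* if allowed moves cannot lead from it, in zero or more steps within $V$, to a useful pair whose move is allowed. From a quiet position all behaviors share the same event distributions, so the allowed moves form an ordinary finite Markov decision process (MDP).

Apply the following rules, updating these notions after each deletion, until neither applies.

1. Delete from $V$ a position that has no allowed move.
2. If rule 1 applies nowhere, delete a quiet position from which no strategy in this MDP makes all $|S|$ runs succeed almost surely.

We use two known facts about finite MDPs. The optimal probability of an $\omega$-regular objective is attained (Baier & Katoen, 2008). Almost-sure satisfiability of a Streett condition, and hence of a conjunction of parity conditions, is decidable in polynomial time (Chatterjee, de Alfaro, & Henzinger, 2005).

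**Lemma 6.2:** *Every winning position of the level remains in $V$.*

**Proof:** This holds initially. Suppose that it holds before some deletion. Then every move that is not allowed has a non-winning successor. By Lemma 6.1, rule 1 deletes no winning position.

Let $c$ be deleted by rule 2. Add to its MDP the moves that are not allowed, and let them lead to a losing sink. Since the optimum is attained, there is a $\beta>0$ such that every strategy, with probability at least $\beta$, makes such a move or lets some run fail.

Take any plan for $c$, and run it on all behaviors of $S$ together. At each step draw one reading per block and, if the resulting move is allowed, one event for all behaviors. Each run has its correct distribution. Indeed, every position reached has an allowed move, and no pair with an allowed move is informative there.

An agent has the same history throughout a block, so its actions do form a move. The plan thus induces a randomized strategy in the MDP. At the first move that is not allowed, let the runs continue independently. That move has a non-winning successor. As in Lemma 6.1, the conditional expected number of failing runs is then at least $\lambda e_0$.

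Altogether, the expected number of failing runs is at least $\beta\lambda e_0$, whatever the plan. Hence $c$ is not winning. ∎

**Lemma 6.3:** *Every position that remains in $V$ is winning.*

**Proof:** Fix an integer $n$. The agents use shared randomness to play uniformly random allowed moves. They can all track the position from the moves and events, and each knows its own block. This phase ends when an exit occurs, a quiet position is reached, or some informative pair has been played $n$ times.

The phase ends almost surely under every $\theta\in S$. Successors within the level have positive probability under every such $\theta$, and a useful pair is reachable from every position that is not quiet. So in an infinite phase, almost surely, some useful pair is played infinitely often. It cannot be informative. Hence it has an exit, which has the same positive probability under all behaviors, and which almost surely occurs.

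After an exit, the agents are in a winning position. They switch to a plan for it with summed failure probability at most $1/n$. At a quiet position, they follow the almost-sure strategy of the MDP.

In the remaining case, an informative pair $(c',\alpha)$ has been played $n$ times. If its event distributions differ, the agents choose the one closest to the empirical distribution of the $n$ events seen at this pair. They drop all behaviors that give another distribution. Otherwise, fix an agent $i$ whose inputs at $c'$ differ within a block. It estimates its input from the $n$ readings taken at this pair, and $\Pi_i$ is split according to the inputs at $c'$.

Either operation gives a proper refinement of the current position. That refinement is winning, by the initial choice of $V$. The agents switch to a plan for it with summed failure probability at most $1/n$.

For a fixed behavior, the samples at successive plays of a pair can be taken from an independent, identically distributed sequence drawn in advance. There are finitely many pairs. By the law of large numbers, the probability of a wrong estimate tends to zero with $n$, and so does the failure probability. ∎

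**Theorem 6.4:** *For quasi-moderate extended systems with tame sensors and any number of agents, reliable solvability is EXPTIME-complete. When $|Z|=1$ it is PSPACE-complete. The lower bounds hold for moderate systems with one agent, a constant sensor input and a goal set.*

**Proof:** A position or a move has a description of polynomial length. The procedure above therefore runs in exponential time, and it is correct by Lemmas 6.2 and 6.3.

Suppose that $|Z|=1$, so that each move has one successor. Form a graph on the positions with two kinds of edges. A *move edge* leads to a successor. A *learning edge* splits some $\Pi_i$ according to the current inputs, and is present only at positions that lie on a cycle of move edges. Call a position *final* if it lies on a closed walk of move edges along which the largest priority of every behavior is even.

We claim that a position is winning exactly when it can reach a final position. A final position is won by repeating its walk. A move edge can be followed directly. A learning edge can be followed with arbitrarily small error, by going around the cycle many times and estimating the input. This proves one direction.

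For the converse, use induction on the weight. If allowed moves lead from a winning position to an exit, apply the induction hypothesis there. Otherwise they lead to a bottom strongly connected component $U$ of the graph of allowed moves. Every position of $U$ lies on a cycle.

If $U$ contains an informative pair, a learning edge leads to a proper refinement. This refinement is winning, and induction applies. If not, the positions of $U$ are quiet, so some infinite path in $U$ makes all runs succeed. A segment of this path is the required closed walk.

The path, the cycles and the closed walk can all be guessed one position at a time. By Savitch's theorem, the problem is in PSPACE.

For the lower bounds, take an alternating polynomial-space machine with binary choices, all of whose computations halt within some time $T$. There is one behavior $\theta$ for each tape cell. Its state stores $\theta$, the control state, the head position and the content of cell $\theta$. At each step the agent claims the scanned symbol and makes any existential choice. A public fair coin makes the universal choices.

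A false claim sends the behavior of the scanned cell to a trap. So does rejection, in every behavior, while acceptance leads to the goal. If the machine accepts, some plan never fails. Otherwise every plan makes a false claim or reaches rejection with probability at least $2^{-T}$, and so has failure probability at least $2^{-T}/s$. This gives EXPTIME-hardness. A machine with no universal choices needs no coin, and gives PSPACE-hardness. ∎

## 7. Related Work

The framework, the notion of off-line tractability, and the use of one run per behavior are due to Safra and Tennenholtz (1994). With a constant sensor input, all our distances are zero or infinite, and Theorem 4.5 recovers their positive results for efficient plans. Deterministic partially observable processes were later studied by Littman (1996) and Bonet (2009), and their decentralized version by You et al. (2025). Besse and Chaib-draa (2009) introduced *quasi-deterministic* models, which combine deterministic transitions with noisy observations, as ours do.

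The closest positive results concern a single agent. Raskin and Sankur (2014) introduced multiple-environment MDPs, and distinguished loops in which the agent can learn from loops in which it cannot. Chatterjee, Doyen, Raskin and Sankur (2025) showed that limit-sure parity, which is our reliable solvability, is PSPACE-complete for those models. Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove (2026) showed how to approximate reachability values in the larger class of posterior-deterministic POMDPs.

Section 6 borrows this distinction between loops. Its moves are prescriptions in the sense of Nayyar, Mahajan and Teneketzis (2013). What it adds is the treatment of several agents with private noise, where no agent can track the others' beliefs. It extends the decidability result of Chatterjee et al. (2025) to teams. It does not include their sharper complexity bound, or the approximation result of Fijalkow et al.

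When the environment makes hidden choices forever, the known results are largely negative. Reliable solvability is then undecidable even for one blind agent (Gimbert & Oualhadj, 2010). Decentralized planning is NEXP-complete for bounded horizons (Bernstein et al., 2002), and almost-sure reachability is undecidable for two agents (Hermanns, Krčál, & Vester, 2016). In distributed synthesis, decidability is usually obtained by ordering the agents by their information (Pnueli & Rosner, 1990; Finkbeiner & Schewe, 2005). Theorem 6.4 assumes no such order.

The two tiling referees of Section 5 follow standard constructions (Bernstein et al., 2002; Berwanger & Kaiser, 2010). Our contribution there is Lemma 5.1, which implements them with an arbitrary wild sensor. Feeding each agent's output to the other resembles the randomness expansion of Coudron and Yuen (2014). The ball-growing step in Lemma 4.4 is a technique of Awerbuch (1985), and Lemma 4.1 uses the standard Bhattacharyya bound.

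## 8. Conclusions

A short list of possible behaviors makes noiseless team plans short and checkable. We have shown exactly which finite, independent sensors preserve this property for highly reliable plans: those in which every component has a blank. The same condition separates decidable from undecidable planning when the length of plans is unrestricted. Tests that can return any result, and links that can lose any message, fall on the positive side. The range finder of Section 2, whose error is small but strictly bounded, does not.

Our results concern failure probabilities near zero. A table certifies less reliability than the plan from which it is extracted, and the lower bound on certificates uses exponentially small failure probabilities. We leave open whether the optimal success probability of a team with tame sensors can be approximated when it is less than one.
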